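# Bias and Variance of a Kernel Estimator of a Cyclic Poisson Intensity with a Stably Estimated Period

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Poisson process with a non-constant periodic intensity $\lambda$ of unknown period is observed once, in an interval of length $T\to\infty$ containing the origin. Helmers, Mangku and Zitikis found the bias, variance and mean-squared error of a truncated kernel estimator of $\lambda(s)$ with bandwidth $h$. Their variance formula requires a period estimator with error $o_P(h^{1/2}T^{-3/2})$. For a positive Lipschitz shape, no estimator is this accurate outside a null set of periods.

We remove both this hypothesis and the truncation. We use an explicit periodogram estimator of the period, any compactly supported kernel of bounded variation, and any non-random bandwidth with $h\to0$ and $Th\to\infty$. The known-period variance formula and normal limit then hold if $\lambda(s+x)-\lambda(s)=o(|x|^{1/2})$, and for this estimator $o$ cannot be replaced by $O$. The known-period bias expansion holds if $\lambda$ is at least twice differentiable at $s$. The results include the range $Th^2\to0$, where, for $\lambda(s)>0$, the estimator is asymptotically uncorrelated with its known-period counterpart. The variance formula comes from a general theorem on period estimators that are close to a functional which changes little when one point is added.

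*Mathematics Subject Classification:* 60G55, 62G05, 62G20

*Keywords and Phrases:* cyclic Poisson process, unknown period, kernel estimator, bias, variance, mean-squared error, periodogram, stability, Poincaré inequality

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001, 2003) studied kernel estimation of a cyclic Poisson intensity in the following setting:

a) Neither the period nor the shape of the intensity is known.

b) The data are one realization of the process in a bounded interval $W_n$.

c) The length of $W_n$ tends to infinity.

Their expansions, recalled in Theorem 1.1, are conditional on the accuracy of an unspecified estimator of the period. Theorems 1.2 and 1.3 below give the variance expansion under conditions that can be met. Theorem 1.4 gives both the bias and the variance expansions for an explicit period estimator, with no hypothesis on it left to verify.

We first list the assumptions in force throughout. Let $X$ be a Poisson process on $\mathbf R$ with a locally integrable intensity $\lambda$ of period $\tau>0$. We assume that $\tau$ is the smallest period even after modification of $\lambda$ on a null set; in particular, $\lambda$ is not almost everywhere constant. The fixed point $s$ is a Lebesgue point of $\lambda$, and $\lambda$ is bounded in a neighbourhood of $s$. (Such a bound is also used in HMZ (2001), for instance in their (3.23).)

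The windows $W_n$ are intervals containing $0$, of length $T:=|W_n|\to\infty$. The bandwidths $h=h_n>0$ are non-random, and

$$h\to0,\qquad N:=Th\to\infty. \tag{1.1}$$

The kernel $K$ has bounded variation, vanishes outside $[-1,1]$ and has integral $1$. It may have jumps and negative values. We write

$$\mu_j:=\int z^jK(z)\,dz,\qquad \sigma^2:=\tau\lambda(s)\int K^2(z)\,dz .$$

For non-random $t>0$, put

$$F_n(t):=\frac{t}{Th}\sum_{k=-\infty}^{\infty}\int_{W_n}K\Big(\frac{x-s-kt}{h}\Big)X(dx),\qquad m_n(t):=\mathbf EF_n(t). \tag{1.2}$$

Given an estimator $\hat\tau_n$ of $\tau$, the HMZ estimator and its truncation at a level $D_n\to\infty$ are

$$\hat\lambda_{n,K}(s):=F_n(\hat\tau_n),\qquad \hat\lambda^\diamond_{n,K}(s):=\hat\lambda_{n,K}(s)\,\mathbf I\{|\hat\lambda_{n,K}(s)|\le D_n\}.$$

**Theorem 1.1 (HMZ, 2001, Theorems 1.3 and 1.5)** *Let $K$ be a probability density that is Lipschitz between finitely many discontinuities, and let $c,\epsilon>0$.*

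*(i) Let $K$ be symmetric, $\lambda''(s)$ exist, $Th^2\to\infty$ and $D_n\ge ch^{-\epsilon}$. If, for every $\delta>0$,*

$$\mathbf P\{Th^{-3}|\hat\tau_n-\tau|\ge\delta\}=o(h^2/D_n), \tag{1.3}$$

*then $\mathbf E\hat\lambda^\diamond_{n,K}(s)=\lambda(s)+\frac12\lambda''(s)\mu_2h^2+o(h^2)$.*

*(ii) Let $D_n\ge cN^\epsilon$. If, for every $\delta>0$,*

$$\mathbf P\{T^{3/2}h^{-1/2}|\hat\tau_n-\tau|\ge\delta\}=o\big(1/(D_n^2N)\big), \tag{1.4}$$

*then $\mathbf{Var}\,\hat\lambda^\diamond_{n,K}(s)=\sigma^2/N+o(1/N)$.*

Their Corollary 1.2, which also assumes (1.4), combines the two expansions into

$$\mathbf{MSE}=\frac{\sigma^2}{N}+\frac14\big(\lambda''(s)\mu_2\big)^2h^4+o\Big(\frac1N+h^4\Big). \tag{1.5}$$

Condition (1.4) asks for an error $o_P(T^{-3/2})$ at every bandwidth, and so does (1.3) at the optimal order $h\asymp T^{-1/5}$. For a positive Lipschitz shape, this is impossible at almost every period (Proposition 2.1).

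Estimators of the period of a Poisson process have been given by Vere-Jones (1982), Helmers and Mangku (2003), Bebbington and Zitikis (2004), and Belitser, Serra and van Zanten (2013). Shao and Lii (2011) and Chen, Lee and Negahban (2019) treat intensities that are finite sums of sinusoids. The results closest in spirit to ours concern other models. Hall, Reimann and Rice (2000) showed in regression that estimating the period need not affect the first-order properties of a curve estimator. Castillo, Lévy-Leduc and Matias (2006) obtained exact adaptive estimation of a periodic shape with unknown period in white noise. Serra (2026) surveys the area and notes the strong conditions that plug-in results place on the period estimator. We know of no earlier plug-in variance formula, under attainable conditions for smooth intensities, that covers the whole range (1.1).

Our main assumption moves the rate in (1.4) from the *error* of the period estimator to the *effect of one additional point* on an approximation of it.

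**Assumption 1.1** *The random variable $\hat\tau_n$ takes values in $(0,T]$ and, for every $\delta>0$,*

$$\mathbf P\{T|\hat\tau_n-\tau|\ge\delta\}=o(T^{-4}). \tag{1.6}$$

*Furthermore, there are real measurable functions $S_n$ of finite point configurations $\varphi$ in $W_n$ such that*

$$\mathbf E\{\hat\tau_n-S_n(X)\}^2=o(h^2T^{-2}), \tag{1.7}$$

$$\epsilon_n:=\sup_{\varphi}\sup_{x\in W_n}|S_n(\varphi+\delta_x)-S_n(\varphi)|=o(h^{1/2}T^{-3/2}). \tag{1.8}$$

The function $S_n$ may depend on $\lambda$. With $S_n\equiv\tau$, condition (1.7) is a mean-square form of the condition $T|\hat\tau_n-\tau|/h\to_P0$ under which HMZ (2003) proved consistency.

A second case is that of an asymptotically linear estimator. Write $\|\cdot\|_p$ for the $L^p(\mathbf P)$ norm, and suppose that

$$\|\hat\tau_n-\tau-L_n\|_2=O(T^{-2}),\qquad L_n:=\frac1{T^2}\int_{W_n}\psi_n(x)\{X(dx)-\lambda(x)dx\}, \tag{1.9}$$

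with non-random, uniformly bounded $\psi_n$. Then $S_n=\tau+L_n$ has $\epsilon_n=O(T^{-2})$, and both (1.7) and (1.8) follow from $N\to\infty$ alone.

Our first result describes the stochastic part of the untruncated estimator.

**Theorem 1.2** *Under Assumption 1.1, the variables*

$$\zeta_n:=\sqrt N\{\hat\lambda_{n,K}(s)-m_n(\hat\tau_n)\}$$

*converge in distribution to $\mathcal N(0,\sigma^2)$, and their squares are uniformly integrable. Moreover, $\mathbf{MSE}\{\hat\lambda_{n,K}(s)\}\to0$.*

To obtain the variance we must also control the random centring $m_n(\hat\tau_n)$. The accuracy needed for this decreases as the smoothness of $\lambda$ at $s$ increases.

**Theorem 1.3** *Let Assumption 1.1 hold. Suppose that, for some $\beta\in[0,1]$, one of the following holds:*

*(A) $\lambda(s+x)-\lambda(s)=O(|x|^\beta)$ as $x\to0$, and $\mathbf E(\hat\tau_n-\tau)^2=o(h^{1-2\beta}T^{-3})$;*

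*(B) $\lambda(s+x)-\lambda(s)=o(|x|^\beta)$ as $x\to0$, and $\mathbf E(\hat\tau_n-\tau)^2=O(h^{1-2\beta}T^{-3})$.*

*Then*

$$\sqrt N\{\hat\lambda_{n,K}(s)-m_n(\tau)\}\to_d\mathcal N(0,\sigma^2), \tag{1.10}$$

$$\mathbf E\hat\lambda_{n,K}(s)=m_n(\tau)+o(N^{-1/2}),\qquad \mathbf{Var}\,\hat\lambda_{n,K}(s)=\frac{\sigma^2}N+o\Big(\frac1N\Big). \tag{1.11}$$

*If also $\mu_1=0$ and $\lambda''(s)$ exists, then (1.5) holds for $\hat\lambda_{n,K}(s)$.*

For example, let $h\asymp T^{-1/5}$ and let $\lambda$ be differentiable at $s$. Any $\hat\tau_n\in(0,T]$ that satisfies (1.6) and has root-mean-square error $o(T^{-7/5})$ is covered. Condition (1.4) requires $o_P(T^{-8/5})$.

If one does truncate, an exceptional event may be discarded.

**Corollary 1.1** *Let $D_n\to\infty$, and let the random variables $\tilde\tau_n$ satisfy the hypotheses of Theorem 1.3. If $\mathbf P\{\hat\tau_n\ne\tilde\tau_n\}=o(1/(D_n^2N))$, then the conclusions of Theorem 1.3 hold for $\hat\lambda^\diamond_{n,K}(s)$.*

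This contains Theorem 1.1(ii) and the HMZ formula (1.5). Indeed, (1.4) remains true along some sequence $\delta=\delta_n\to0$. Put $\tilde\tau_n=\tau$ on the event in (1.4) and $\tilde\tau_n=\hat\tau_n$ elsewhere, and use $S_n\equiv\tau$ and (A) with $\beta=0$.

We now construct a period estimator. It needs no bounds on $\tau$, and it does not require the first harmonic of $\lambda$ to be present. Let $c_n$ be the midpoint of $W_n$, let $\Omega:=[1/\log T,\log T]$, and put

$$J(\omega):=\frac1T\int_{W_n}e^{-i\omega(x-c_n)}X(dx),\qquad \mathcal P:=\{\omega\in\Omega:|J(\omega)|\ge T^{-1/4}\}.$$

1. Let $\tilde\omega:=\min\mathcal P$. Let $\tilde\nu$ be the largest $\nu\in\Omega$ such that every point of $\mathcal P$ is at distance at most $T^{-1/2}$ from $\nu\mathbf Z$.
2. Let $\hat q$ be the integer nearest to $\tilde\omega/\tilde\nu$.
3. Let $\hat\omega$ be the smallest maximizer of $|J|$ on $[\tilde\omega-T^{-1/2},\tilde\omega+T^{-1/2}]$.

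Define

$$\tau_n^*:=2\pi\hat q/\hat\omega, \tag{1.12}$$

with $\tau_n^*:=1$ if a step is undefined or $\hat q=0$. For large $n$ we always have $0<\tau_n^*=O(\log^3T)$. Maximizing the periodogram is the method of Vere-Jones (1982), and thresholding it is used by Chen, Lee and Negahban (2019).

**Theorem 1.4** *The estimator $\hat\tau_n=\tau_n^*$ satisfies (1.6) and (1.9). With this estimator, the following hold for every bandwidth sequence satisfying (1.1).*

*(i) $\mathbf{MSE}\{\hat\lambda_{n,K}(s)\}\to0$.*

*(ii) If $\lambda(s+x)-\lambda(s)=o(|x|^{1/2})$ as $x\to0$, then (1.10) and (1.11) hold.*

*(iii) If $\lambda$ is $r\ge2$ times differentiable at $s$, then*

$$\mathbf E\hat\lambda_{n,K}(s)=\sum_{j=0}^r\frac{\lambda^{(j)}(s)\mu_j}{j!}h^j+o(h^r)+O(1/T). \tag{1.13}$$

The remainder in (1.13) has the same form as when $\tau$ is known. For $r=2$, symmetric $K$ and $Th^2\to\infty$, it gives the conclusion of Theorem 1.1(i) without (1.3) and without truncation. Since $1/T=o(N^{-1/2})$, parts (ii) and (iii) yield the next statement.

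**Corollary 1.2** *Let $\hat\tau_n=\tau_n^*$, let $\lambda$ be $r\ge2$ times differentiable at $s$, and let $\mu_1=\dots=\mu_{r-1}=0$. Under (1.1),*

$$\mathbf{MSE}\{\hat\lambda_{n,K}(s)\}=\frac{\sigma^2}{N}+\Big(\frac{\lambda^{(r)}(s)\mu_r}{r!}\Big)^2h^{2r}+o\Big(\frac1N+h^{2r}\Big).$$

Thus $h\asymp T^{-1/(2r+1)}$ gives a mean-squared error $O(T^{-2r/(2r+1)})$. If $r=2$ and $\lambda(s)\lambda''(s)\mu_2\ne0$, the choice $h=\{\sigma^2/(\lambda''(s)\mu_2)^2\}^{1/5}T^{-1/5}$ gives

$$\mathbf{MSE}\{\hat\lambda_{n,K}(s)\}\sim\tfrac54\,\sigma^{8/5}|\lambda''(s)\mu_2|^{2/5}\,T^{-4/5}.$$

All limits in this paper are for a fixed $\lambda$; we claim no uniformity over classes of intensities.

## 2. Discussion: accuracy versus stability of the period estimator

We begin with the obstruction to (1.4). It is an instance of the classical argument that superefficiency is confined to null sets (Le Cam, 1953).

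**Proposition 2.1** *Let $\lambda_0$ be a positive Lipschitz function with smallest period $1$, and let $\lambda(x)=\lambda_0(x/\tau)$. For any sequence of estimators, even one that uses $\lambda_0$, the set of $\tau$ for which $T^{3/2}(\hat\tau_n-\tau)\to_P0$ has Lebesgue measure zero.*

An error of order $T^{-3/2}$ in the period displaces the distant kernels in (1.2) by about $T^{-1/2}$. When $Th^2\to0$, this exceeds their width, so $F_n(\tau_n^*)$ and $F_n(\tau)$ count essentially different points.

**Proposition 2.2** *If $\lambda(s+x)-\lambda(s)=o(|x|^{1/2})$, then*

$$N\,\mathbf E\{F_n(\tau_n^*)-F_n(\tau)\}^2\to\begin{cases}0,&\text{if }Th^2\to\infty,\\ 2\sigma^2,&\text{if }Th^2\to0.\end{cases}$$

In the second case, for $\lambda(s)>0$, the two estimators have the same limit law and their correlation tends to zero. Hence Theorem 1.4 cannot be obtained by the method of HMZ, which shows that $F_n(\hat\tau_n)-F_n(\tau)$ is negligible.

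Finally, none of the symbols $o$ in the hypothesis of Theorem 1.4(ii), in (1.7) and in (1.8) can be replaced by $O$.

**Proposition 2.3** *Let $W_n=[0,T]$, $K=\frac12\mathbf I_{[-1,1]}$ and $\lambda(s)>0$.*

*(a) Suppose that $\lambda(s+x)=\lambda(s)+\operatorname{sgn}(x)|x|^{1/2}$ near $x=0$ and that $Th^2\to\infty$. Then $N\,\mathbf{Var}F_n(\tau_n^*)\to\sigma^2+v/(4\tau^2)$, where $v:=\lim T^3\mathbf E(\tau_n^*-\tau)^2>0$.*

*(b) Suppose that $\lambda$ is differentiable at $s$, $Th^3\to0$ and $0<a\le2\tau$. Let $\hat\tau_n$ be whichever of $\tau_n^*$ and $\tau_n^*+ah/T$ gives the larger value of $F_n$. It satisfies the hypotheses of Theorem 1.3 with $O$ in (1.7), but*

$$N\,\mathbf{Var}F_n(\hat\tau_n)\to\sigma^2\{1-a/(4\pi\tau)\}.$$

*(c) For $\lambda$ and $h$ as in (b), there are random variables $\hat\tau_n$ that satisfy the hypotheses of Theorem 1.3 with $O$ in (1.8) and have $\limsup N\,\mathbf{Var}F_n(\hat\tau_n)<\sigma^2$.*

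When $Th^2\to0$, the estimator in (b) differs from $\tau_n^*$ by $o(T^{-3/2})$. So two period estimators that agree to first order can give different asymptotic variances for the intensity estimator.

## 3. Proofs

Throughout, $n$ is large. The positive constants $c,C$ may depend on $\lambda$, $K$ and $s$, but not on $n$. We write $W,F,m$ for $W_n,F_n,m_n$, and put $b:=h/T$ and $\tilde X(dx):=X(dx)-\lambda(x)dx$. All $\sigma$-fields are completed, so that the suprema below are measurable.

We use three standard facts. First, for bounded $f$ on $W$, the $p$th cumulant of $\int f\,dX$ is $\int f^p\lambda$. Since $\int_W\lambda\le CT$, for real $|f|\le1$ and $|z|\le1$ we have

$$\mathbf E\exp\Big\{z\int_Wf\,d\tilde X\Big\}=\exp\int_W(e^{zf}-1-zf)\lambda\le e^{CTz^2}. \tag{3.1}$$

In particular, $\mathbf P\{X(W)>C_1T\}\le e^{-T}$ for some constant $C_1$.

The second fact is the Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). If $G$ is a square-integrable function of the restriction $X|_B$ to a Borel set $B$, then

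$$\mathbf{Var}\,G(X)\le\mathbf E\int_B\{G(X+\delta_x)-G(X)\}^2\lambda(x)\,dx. \tag{3.2}$$

The third is the Mecke formula (ibid., Theorem 4.1). Whenever either side converges absolutely,

$$\mathbf E\int_WG(x,X)\,X(dx)=\mathbf E\int_WG(x,X+\delta_x)\lambda(x)\,dx. \tag{3.3}$$

### 3.1 Proof of Theorem 1.2

Denote

$$g_t(x):=\frac tN\sum_kK\Big(\frac{x-s-kt}h\Big)\mathbf I\{x\in W\},\qquad \xi(t):=\sqrt N\int g_t\,d\tilde X .$$

Then $F(t)=\int g_t\,dX$ and $\zeta_n=\xi(\hat\tau_n)$. At most $1+2h/t$ terms of the sum are non-zero at any $x$, so

$$|g_t|\le CT/N,\qquad 0<t\le T. \tag{3.4}$$

We first localize. By (1.6), there are $\alpha_n\to0$ such that the interval

$$\Theta:=[\tau-\alpha_n/T,\ \tau+\alpha_n/T]$$

satisfies $\mathbf P\{\hat\tau_n\notin\Theta\}=o(T^{-4})$. Let $\bar\tau_n$ be the point of $\Theta$ nearest to $\hat\tau_n$. By (3.4),

$$N\mathbf E\{F(\hat\tau_n)-F(\bar\tau_n)\}^2+N\mathbf E\{m(\hat\tau_n)-m(\bar\tau_n)\}^2\le\frac{CT^2}N\mathbf E\big[(X(W)+T)^2\,\mathbf I\{\hat\tau_n\notin\Theta\}\big]. \tag{3.5}$$

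Splitting according to whether $X(W)\le C_1T$ shows that the right-hand side tends to $0$. Projection onto $\Theta$ is a contraction, so projecting both $\hat\tau_n$ and $S_n$ preserves (1.7) and (1.8). We may therefore assume that $\hat\tau_n$ and $S:=S_n(X)$ take values in $\Theta$.

We shall use the decomposition $\zeta_n=\xi(S)+\{\xi(\hat\tau_n)-\xi(S)\}$. Its terms are treated in Statements 3.1 and 3.2, after some bounds on $g_t$ and three lemmas.

For $t\in\Theta$, only indices $|k|\le AT$ contribute to $g_t$, where $A:=2/\tau$. The terms have disjoint supports. These lie within $h+A\alpha_n$ of $s+\tau\mathbf Z$, where $\lambda$ is bounded. Every translate of $t\mathbf Z$ has $T/t+O(1)$ points in $W$. Hence, uniformly in $t\in\Theta$,

$$|g_t|\le\frac CN,\quad \int|g_t|\le C,\quad \int g_t=1+O\Big(\frac1T\Big),\quad N\int g_t^2=t\int K^2+O\Big(\frac1T\Big). \tag{3.6}$$

Let $I\subset\Theta$ be an interval of length at most $\eta b$, with $0<\eta\le4$. As $t$ ranges over $I$, the argument of each contributing term moves by at most $A\eta$. Thus all $g_t$, $t\in I$, vanish outside a set $B(I)$ with $|B(I)|+\int_{B(I)}\lambda\le CN$. There is also a function $\bar g_I$, vanishing outside $B(I)$, such that

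$$|g_t-g_{t'}|\le\bar g_I\le C/N\quad(t,t'\in I),\qquad \int\bar g_I\,(1+\lambda)\le C\eta. \tag{3.7}$$

To see this, let $V(z)$ be the variation of $K$ on $(-\infty,z]$. The oscillation of $K$ on $[z-A\eta,z+A\eta]$ is at most $V(z+A\eta)-V(z-A\eta)$, whose integral over $z$ is $2A\eta V(\infty)$. Each of the $O(T)$ terms therefore contributes $O(h\eta/N)$ to the integral in (3.7). The change in the prefactor $t$ contributes $O(\eta b)$. Taking the minimum of the resulting majorant with $C/N$ proves (3.7).

**Lemma 3.1** *Uniformly in $t\in\Theta$, we have $m(t)\to\lambda(s)$ and, for each real $z$, $\mathbf Ee^{iz\xi(t)}\to e^{-z^2\sigma^2/2}$.*

**Proof.** Put $f:=\lambda-\lambda(s)$ and $u:=T|t-\tau|\le\alpha_n$. Substituting $x=s+k\tau+y$ in the $k$th term gives

$$\int|g_tf|\le\frac CN\int_{|y|\le h+Au}|f(s+y)|\;\#\{|k|\le AT:|y-k(t-\tau)|\le h\}\,dy .$$

The cardinality is at most $\min\{2AT+1,\,1+2N/u\}\le CN/(h+u)$. Since $s$ is a Lebesgue point, $\int|g_tf|\to0$ uniformly. By (3.6), it follows that $m(t)\to\lambda(s)$ and $\mathbf{Var}\,\xi(t)=N\int g_t^2\lambda\to\sigma^2$. Finally, the exponential formula for Poisson integrals gives

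$$\mathbf Ee^{iz\xi(t)}=\exp\Big\{-\tfrac12z^2\,\mathbf{Var}\,\xi(t)+O\Big(N^{3/2}\int|g_t|^3\lambda\Big)\Big\},$$

and the remainder is $O(N^{-1/2})$. □

**Lemma 3.2** *Let $I\subset\Theta$ be a closed interval of length at most $\eta b$, where $1/N\le\eta\le4$. Put $\operatorname{osc}(I):=\sup_{t,t'\in I}|\xi(t)-\xi(t')|$. Then*

$$\|\operatorname{osc}(I)\|_8\le C\eta^{1/2},\qquad \Big\|\sup_{t\in I}|\xi(t)|\Big\|_8\le C.$$

**Proof.** Suppose that $|t-t'|\le\gamma b$ with $1/N\le\gamma\le4$. By (3.7), for $2\le p\le8$ the $p$th cumulant of the centred variable $\xi(t)-\xi(t')$ has modulus at most $C\gamma N^{1-p/2}\le C\gamma^{p/2}$. Hence $\|\xi(t)-\xi(t')\|_8\le C\gamma^{1/2}$. In the same way, (3.6) gives $\|\xi(t)\|_8\le C$.

Bisect $I$ repeatedly up to the level $j_0$ at which $1/N\le2^{-j_0}\eta<2/N$. At level $j\le j_0$, the largest of the $2^j$ increments between adjacent grid points has $L^8$ norm at most $C2^{j/8}(2^{-j}\eta)^{1/2}$. These bounds sum to at most $C\eta^{1/2}$.

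For an interval $I'$ of the last level,

$$\operatorname{osc}(I')\le\sqrt N\Big(\int\bar g_{I'}\,dX+\int\bar g_{I'}\lambda\Big).$$

By (3.7), the first eight cumulants of $N\int\bar g_{I'}dX$ are bounded. So $\|\operatorname{osc}(I')\|_8\le CN^{-1/2}\le C(2^{-j_0}\eta)^{1/2}$. Maximizing over $I'$ costs a factor $2^{j_0/8}$. This proves the first bound, and the second follows. □

The next lemma is the main step. It allows a stable functional to select one of arbitrarily many local statistics, with an error that does not depend on their number.

**Lemma 3.3** *Let $S$ be a bounded function of $X|_W$ that changes by at most $\epsilon$ when a point is added to any configuration. For $j\in\mathbf Z$, let $B_j\subset W$ be Borel sets with $\int_{B_j}\lambda\le\mu$, where $\mu\ge1$. Let $Y_j$ be a complex function of $X|_{B_j}$ with $\|Y_j\|_2\le y$. For $\ell>0$, put*

$$\chi_j(t):=(1-|t/\ell-j|)_+,\qquad \rho:=\epsilon\sqrt\mu/\ell .$$

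*If $\rho\le1/2$, then, with an absolute constant $C$,*

$$\Big|\mathbf E\sum_j\chi_j(S)(Y_j-\mathbf EY_j)\Big|\le C\rho y .$$

**Proof.** By scaling, take $\ell=1$, so that $\epsilon\le\rho$. Let $\mathbf E_j$ and $\mathbf P_j$ denote conditioning on $X|_{W\setminus B_j}$, and put

$$S^{(j)}:=\mathbf E_jS,\qquad G_j:=S-S^{(j)},\qquad d_j:=|S^{(j)}-j| .$$

Apply (3.2) conditionally, first to $G_j$ and then to $G_j^2$. This gives

$$\mathbf E_jG_j^2\le\rho^2,\qquad \mathbf E_jG_j^4\le\rho^4+\mu\,\mathbf E_j(2\epsilon|G_j|+\epsilon^2)^2\le11\rho^4 .$$

Since $\chi_j$ is 1-Lipschitz, $\mathbf E_j\{\chi_j(S)-\chi_j(S^{(j)})\}^2\le\rho^2$. If $d_j\ge2$, then $\chi_j(S^{(j)})=0$, and the same conditional moment is at most

$$\mathbf P_j\{|G_j|\ge d_j-1\}\le11\rho^4(d_j-1)^{-4}.$$

In all cases it is therefore at most $C\rho^2(1+d_j)^{-4}$.

The variable $Y_j$ is independent of $X|_{W\setminus B_j}$, so $\mathbf E\,\chi_j(S^{(j)})(Y_j-\mathbf EY_j)=0$. Subtracting this term and using the conditional Cauchy–Schwarz inequality, we obtain

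$$|\mathbf E\,\chi_j(S)(Y_j-\mathbf EY_j)|\le C\rho y\,\mathbf E(1+d_j)^{-2}.$$

By Chebyshev's inequality, $\mathbf P_j\{|G_j|\le1\}\ge3/4$. On this event $1+|S-j|\le2(1+d_j)$. Hence

$$(1+d_j)^{-2}\le\tfrac{16}3\,\mathbf E_j(1+|S-j|)^{-2}.$$

The sum $\sum_j(1+|S-j|)^{-2}$ is bounded by an absolute constant, which completes the proof. □

Since $\sum_j\chi_j=1$, Lemma 3.3 implies, for non-negative $Y_j$, that

$$\mathbf E\sum_j\chi_j(S)Y_j\le C\sup_j\|Y_j\|_2. \tag{3.8}$$

Put $U:=(\hat\tau_n-S)/b$. Conditions (1.7) and (1.8) say that $\mathbf EU^2\to0$ and $\epsilon_n\sqrt N/b\to0$. Choose $\eta=\eta_n\to0$ so slowly that

$$\eta\ge1/N,\qquad \mathbf P\{|U|>\eta\}\to0,\qquad \epsilon_n\sqrt N/(\eta b)\to0 .$$

We apply Lemma 3.3 with sets of the form $B(I)$, with $\mu=CN$, and with $\ell=b$ or $\ell=\eta b$. In both cases $\rho\to0$.

**Statement 3.1** *We have $\|\xi(S)\|_4\le C$ and $\|\xi(\hat\tau_n)-\xi(S)\|_2\to0$.*

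**Proof.** With empty suprema equal to $0$, define, for $l\in\mathbf Z$,

$$M_l:=\sup\{|\xi(t)|:t\in\Theta,\ |t-S-lb|\le b\},$$

$$R:=\sup\{|\xi(t)-\xi(S)|:t\in\Theta,\ |t-S|\le\eta b\}.$$

Take $\ell=b$ and $Y_j:=\sup\{\xi(t)^4:t\in\Theta,\ |t-(j+l)b|\le2b\}$. If $\chi_j(S)>0$, then $M_l^4\le Y_j$. Thus (3.8) and Lemma 3.2 give $\mathbf EM_l^4\le C$, uniformly in $l$. Since $|\xi(S)|\le M_0$, the first claim follows.

Next take $\ell=\eta b$ and $Y_j:=\operatorname{osc}(\Theta\cap[(j-2)\ell,(j+2)\ell])^4$. The same argument gives $\mathbf ER^4\le C\eta^2$.

Let $M^4:=\sum_l(1+|l|)^{-2}M_l^4$, so that $\mathbf EM^4\le C$ and $M_l\le M(1+|l|)^{1/2}$. Choosing $l$ nearest to $U$, we find

$$|\xi(\hat\tau_n)-\xi(S)|\le R+CM(1+|U|)^{1/2}\,\mathbf I\{|U|>\eta\}.$$

By the Cauchy–Schwarz inequality, the second moment of the last term is at most $C(\mathbf P\{|U|>\eta\}+\mathbf EU^2)^{1/2}\to0$. □

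**Statement 3.2** *We have $\xi(S)\to_d\mathcal N(0,\sigma^2)$.*

**Proof.** Take $\ell=\eta b$, let $t_j$ be the point of $\Theta$ nearest to $j\ell$, and put $Y_j:=e^{iz\xi(t_j)}$. If $\chi_j(S)>0$, then $|t_j-S|\le\ell$. By Lemma 3.3,

$$\Big|\mathbf Ee^{iz\xi(S)}-\sum_j\mathbf E\chi_j(S)\,\mathbf EY_j\Big|\le|z|\,\mathbf ER+C\rho\to0 .$$

The weights $\mathbf E\chi_j(S)$ sum to $1$, and $\mathbf EY_j\to e^{-z^2\sigma^2/2}$ uniformly in $j$ by Lemma 3.1. □

Statements 3.1 and 3.2 give the limit law of $\zeta_n$ and the uniform integrability of $\zeta_n^2$. Since $F(\hat\tau_n)=m(\hat\tau_n)+\zeta_n/\sqrt N$, Lemma 3.1 shows that the mean-squared error tends to $0$. Theorem 1.2 is proved. □

### 3.2 Proofs of Theorem 1.3 and Corollary 1.1

By (3.5) we may again assume that $\hat\tau_n\in\Theta$, since projection does not increase $|\hat\tau_n-\tau|$. Let $w(d):=\sup_{|x|\le d}|\lambda(s+x)-\lambda(s)|$. For $t\in\Theta$ and $u=T|t-\tau|$, (3.6) gives

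$$m(t)-m(\tau)=\int(g_t-g_\tau)\{\lambda-\lambda(s)\}+O(1/T).$$

On the supports of $g_t$ and $g_\tau$ we have $|\lambda-\lambda(s)|\le w(h+Au)$. By (3.6) and (3.7), $\int|g_t-g_\tau|\le C\min\{1,u/h\}$. Considering $u\le h$ and $u>h$ separately shows that $(h+Au)^\beta\min\{1,u/h\}\le Ch^{\beta-1}u$. Therefore

$$|m(t)-m(\tau)|\le C/T+\gamma_nh^{\beta-1}T|t-\tau|,\qquad t\in\Theta, \tag{3.9}$$

where $\gamma_n=O(1)$ if $w(d)=O(d^\beta)$, and $\gamma_n=o(1)$ if $w(d)=o(d^\beta)$. Under either (A) or (B),

$$N\,\mathbf E\{m(\hat\tau_n)-m(\tau)\}^2\le Ch/T+2\gamma_n^2T^3h^{2\beta-1}\mathbf E(\hat\tau_n-\tau)^2\to0. \tag{3.10}$$

Together with Theorem 1.2, this proves (1.10) with uniformly integrable squares, and hence (1.11). Counting periods as for (3.6) gives $m(\tau)=\int K(z)\lambda(s+hz)dz+O(1/T)$. Taylor's formula then yields (1.5). □

For Corollary 1.1, write $\tilde F:=F(\tilde\tau_n)=m(\tau)+Z_n/\sqrt N$. We have just shown that $Z_n^2$ is uniformly integrable. Chebyshev's inequality gives $\mathbf P\{|\tilde F|>D_n\}\le C/(ND_n^2)$. So the event $E_n:=\{\hat\tau_n\ne\tilde\tau_n\}\cup\{|\tilde F|>D_n\}$ has probability $o(1/N)$, and

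$$N\,\mathbf E\{\hat\lambda^\diamond_{n,K}(s)-\tilde F\}^2\le2ND_n^2\,\mathbf P\{\hat\tau_n\ne\tilde\tau_n\}+CN\,\mathbf P(E_n)+4\,\mathbf E[Z_n^2\mathbf I\{E_n\}]\to0 .$$

The conclusions thus pass from $\tilde F$ to $\hat\lambda^\diamond_{n,K}(s)$. □

### 3.3 Proof of Theorem 1.4

Denote

$$\nu_0:=\frac{2\pi}\tau,\qquad a_j:=\frac1\tau\int_0^\tau e^{-ij\nu_0x}\lambda(x)dx,\qquad q:=\min\{j\ge1:a_j\ne0\},\qquad y(x):=\frac{x-c_n}T .$$

Since $\tau$ is the smallest period, the indices $j\ge1$ with $a_j\ne0$ have greatest common divisor $1$.

Put $\bar J:=\mathbf EJ$. For $d=1,2$, let $\mathcal H_d$ be the set of configurations for which

$$\max_{p=0,1,2}\ \sup_{0\le\omega\le2\log T}T^{-p}\big|J^{(p)}(\omega)-\bar J^{(p)}(\omega)\big|\le d\,T^{-1/3}.$$

Each $T^{-p}J^{(p)}(\omega)$ is $T^{-1}$ times the $X$-integral of a function of modulus at most $1$. Adding a point to a configuration in $\mathcal H_1$ therefore gives one in $\mathcal H_2$.

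By (3.1), a deviation exceeding $T^{-1/3}/2$ at a fixed $\omega$ has probability at most $Ce^{-cT^{1/3}}$. When $X(W)\le C_1T$, the functions $T^{-p}(J^{(p)}-\bar J^{(p)})$ are $CT$-Lipschitz. A union bound over a grid of mesh $T^{-2}$ gives

$$\mathbf P\{X\notin\mathcal H_1\}\le e^{-cT^{1/3}}. \tag{3.11}$$

**Lemma 3.4** *On $\mathcal H_2$, we have $|\tilde\omega-q\nu_0|\le CT^{-3/4}$ and $\hat q=q$.*

**Proof.** Split $W$ into full periods and a remainder, and sum the geometric series. This gives

$$|\bar J(\omega)|\le\frac C{T|\sin(\omega\tau/2)|}\le\frac C{T\operatorname{dist}(\omega,\nu_0\mathbf Z)}.$$

On $\mathcal H_2$, every $\omega\in\mathcal P$ has $|\bar J(\omega)|\ge T^{-1/4}/2$, and so lies within $CT^{-3/4}$ of $\nu_0\mathbf Z$.

Let $\phi(\theta):=\int_{-1/2}^{1/2}e^{-i\theta y}dy=\sin(\theta/2)/(\theta/2)$. The function $e^{-ij\nu_0x}\lambda(x)-a_j$ has a bounded primitive. Integration by parts gives, for $p\le3$,

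$$\frac{d^p}{d\theta^p}\bar J(j\nu_0+\theta/T)=a_je^{ij\nu_0c_n}\phi^{(p)}(\theta)+O\Big(\frac{1+|\theta|}T\Big). \tag{3.12}$$

Thus each fixed $j\nu_0$ with $j\ge1$ and $a_j\ne0$ belongs to $\mathcal P$ for large $n$. By (3.12), no point of $\mathcal P$ is within $CT^{-3/4}$ of $j\nu_0$ for $1\le j<q$. The same holds for $j=0$ by the definition of $\Omega$. This proves the first claim.

The value $\nu_0$ is admissible in step 1, so $\tilde\nu\ge\nu_0$. Fix a finite integer relation $\sum_l n_lj_l=1$ with $j_l\ge1$ and all $a_{j_l}\ne0$. Each $j_l\nu_0$ is within $T^{-1/2}$ of $\tilde\nu\mathbf Z$. Hence

$$\min\{\nu_0,\tilde\nu-\nu_0\}=\operatorname{dist}(\nu_0,\tilde\nu\mathbf Z)\le CT^{-1/2}.$$

So $\tilde\nu=\nu_0+O(T^{-1/2})$, and $\hat q=q$. □

The next lemma follows the classical expansion of a periodogram maximizer (Hannan, 1973; Vere-Jones, 1982). We need it with a mean-square remainder and with control of one added point.

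**Lemma 3.5** *(a) On $\mathcal H_2$, $T|\tau_n^*-\tau|\le CT^{-1/3}$.*

*(b) The estimator $\tau_n^*$ satisfies (1.9) with*

$$\psi_n(x)=y(x)\psi(x),\qquad \psi(x):=\frac{12\tau}{q\nu_0}\operatorname{Re}\frac{ie^{-iq\nu_0x}}{a_q}.$$

*(c) If $X\in\mathcal H_1$, then $t(x):=\tau_n^*(X+\delta_x)$ satisfies, for $x,x'\in W$,*

$$|t(x)-\tau_n^*|\le CT^{-2},\qquad |t(x)-t(x')|\le CT^{-2}|x-x'| .$$

**Proof.** Put

$$H(\theta):=\frac1{Ta_q}\int_We^{-iq\nu_0x-i\theta y(x)}X(dx),\qquad e:=H-\phi,\qquad Q:=|H|^2 .$$

On $\mathcal H_2$, Lemma 3.4 shows that $\hat\theta:=T(\hat\omega-q\nu_0)$ maximizes $Q$ over an interval that contains $[-1,1]$ and lies in $[-2T^{1/2},2T^{1/2}]$. It also gives

$$\tau_n^*=\tau\Big(1+\frac{\hat\theta}{q\nu_0T}\Big)^{-1}. \tag{3.13}$$

By (3.12) and the definition of $\mathcal H_2$, the functions $e,e',e''$ are $O(T^{-1/3})$ on that interval.

We have $\phi^2(\theta)=\int_{-1}^1(1-|y|)\cos(\theta y)\,dy$. Therefore $(\phi^2)''(0)=-1/6$, and $(\phi^2)''\le-(\cos1)/6<-1/12$ on $[-1,1]$. Also $\sup_{|\theta|\ge1}\phi^2(\theta)<1=\phi^2(0)$. Consequently, on $\mathcal H_2$,

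$$|\hat\theta|<1,\qquad Q'(\hat\theta)=0,\qquad Q''\le-1/12\ \text{ on }[-1,1]. \tag{3.14}$$

Let $\Delta:=\max_{p\le2}\sup_{|\theta|\le1}|e^{(p)}(\theta)|$. Since $\phi(0)=1$ and $\phi'(0)=0$, we have $Q'(0)=2\operatorname{Re}e'(0)+O(\Delta^2)$. By (3.14), $|\hat\theta|\le12|Q'(0)|\le C\Delta$, which proves (a).

Between $0$ and $\hat\theta$ we now have $Q''=-1/6+O(\Delta)$. The mean value theorem gives

$$\hat\theta=12\operatorname{Re}H'(0)+O(\Delta^2).$$

By (3.12), $\mathbf EH'(0)=O(1/T)$. Substitution in (3.13) yields, on $\mathcal H_2$,

$$|\tau_n^*-\tau-L_n|\le C(\Delta^2/T+T^{-2}).$$

The cumulant formula and (3.12) give $\|e^{(p)}(\theta)\|_4\le CT^{-1/2}$ for $p\le3$ and $|\theta|\le1$. Since $\sup_{[-1,1]}|f|\le|f(0)|+\int_{-1}^1|f'|$, it follows that $\|\Delta\|_4\le CT^{-1/2}$. The complement of $\mathcal H_2$ is negligible by (3.11), because $\tau_n^*\le T$ and $\|L_n\|_4\le CT^{-3/2}$. This proves (b).

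Adding a point at $x$ adds $(Ta_q)^{-1}\exp\{-iq\nu_0x-i\theta y(x)\}$ to $H(\theta)$. The resulting functions $Q_x$ satisfy, on $[-1,1]$,

$$|Q_x'-Q'|\le C/T,\qquad |Q_x'-Q_{x'}'|\le C|x-x'|/T .$$

If $X\in\mathcal H_1$, then (3.14) holds for $Q$ and for every $Q_x$. The corresponding maximizers therefore differ by at most $12$ times these bounds. Now (3.13) gives (c). □

Lemma 3.5(a) and (3.11) imply (1.6), and (b) is (1.9). So Assumption 1.1 holds, and

$$\mathbf E(\tau_n^*-\tau)=O(T^{-2}),\qquad \mathbf E(\tau_n^*-\tau)^2=O(T^{-3}). \tag{3.15}$$

Part (i) of Theorem 1.4 follows from Theorem 1.2. Part (ii) follows from Theorem 1.3, using (B) with $\beta=1/2$. It remains to prove (iii).

**Lemma 3.6** *If $\lambda$ is $r\ge2$ times differentiable at $s$, then (1.13) holds.*

**Proof.** By (3.3),

$$\mathbf EF(\tau_n^*)=\mathbf E\Gamma,\qquad \Gamma:=\int_Wg_{t(x)}(x)\lambda(x)\,dx .$$

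By (3.4) and (3.11), the event $X\notin\mathcal H_1$ contributes $o(1/T)$. Let $X\in\mathcal H_1$; the error bounds below are uniform over such configurations. Extend $t(\cdot)$ continuously to $\mathbf R$ by constants on the two sides of $W$.

For $|k|\le AT$, Lemma 3.5(c) shows that $x\mapsto z=(x-s-kt(x))/h$ is an increasing bi-Lipschitz bijection of $\mathbf R$, with $h\,dz/dx=1+O(1/T)$ almost everywhere. Its inverse is $x=s+k\tau+hz+d_k(z)$, where

$$d_k(z)=k\{t(x)-\tau\}=k(\tau_n^*-\tau)+O(1/T),\qquad |d_k(z)|\le CT^{-1/3}.$$

Let $\mathcal K$ be the non-random set of $k$ with $[s+k\tau-1,s+k\tau+1]\subset W$. It has $T/\tau+O(1)$ elements. Only $O(1)$ other indices contribute to $\Gamma$, each by $O(1/T)$. Changing variables and using periodicity, we obtain

$$\Gamma=\frac\tau T\sum_{k\in\mathcal K}\int K(z)\,\lambda\big(s+hz+d_k(z)\big)\,dz+O(1/T).$$

Let $\Pi(x):=\sum_{j\le r}\lambda^{(j)}(s)x^j/j!$. Uniformly in $|z|\le1$ and $|d|\le CT^{-1/3}$,

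$$\lambda(s+hz+d)=\Pi(hz)+\Pi'(hz)d+O(d^2)+o(h^r).$$

Indeed, the Taylor remainder of $\lambda$ is $o(h^r)$ if $|d|\le h$, and is $O(|d|^r)=O(d^2)$ otherwise. Hence

$$\Gamma=\int K(z)\Pi(hz)\,dz+\kappa_n(\tau_n^*-\tau)+O\big(T^2(\tau_n^*-\tau)^2\big)+o(h^r)+O(1/T),$$

where $\kappa_n:=(\tau/T)\sum_{k\in\mathcal K}k\int K(z)\Pi'(hz)dz$ is non-random and $O(T)$. Taking expectations and using (3.11) and (3.15) proves (1.13). □

This completes the proof of Theorem 1.4. □

### 3.4 Proofs of Propositions 2.1–2.3

**Proof of Proposition 2.1.** Restrict $\tau$ to a compact interval in $(0,\infty)$. Put $d_n:=T^{-3/2}$ and $p_n(\tau):=\mathbf P_\tau\{|\hat\tau_n-\tau|\ge d_n/2\}$. The Hellinger affinity of the laws with periods $\tau$ and $\tau+d_n$ equals (see Reiss, 1993)

$$\exp\Big\{-\frac12\int_W\Big(\sqrt{\lambda_0(x/\tau)}-\sqrt{\lambda_0(x/(\tau+d_n))}\Big)^2dx\Big\}\ge e^{-CT^3d_n^2}=e^{-C}.$$

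The two error probabilities of any test sum to at least half the squared affinity. Hence $p_n(\tau)+p_n(\tau+d_n)\ge c$, uniformly on the interval.

Let $E$ be the set of $\tau$ in the interval at which $p_n(\tau)\to0$. Integrating over $E\cap(E-d_n)$ gives

$$c\,|E\cap(E-d_n)|\le2\int_Ep_n\to0 .$$

Translation is continuous in $L^1$, so the left-hand side tends to $c|E|$. Thus $|E|=0$. □

In the remaining proofs we take $\alpha_n:=T^{-1/4}+2\tau h$ in the definition of $\Theta$, and use (3.5) to project onto $\Theta$ without further mention. By periodicity,

$$T^3\mathbf EL_n^2=\frac1T\int_Wy^2\psi^2\lambda\to v=\frac1{12\tau}\int_0^\tau\psi^2\lambda .$$

Here $v>0$, since $\psi$ is a non-zero sinusoid. The higher cumulants of $T^{3/2}L_n$ tend to $0$. So $T^{3/2}L_n\to_d\mathcal N(0,v)$, with bounded fourth moments.

**Proof of Proposition 2.2.** By (3.10), it suffices to find the limit of $\mathbf E\{\xi(\tau_n^*)-\xi(\tau)\}^2$. If $Th^2\to\infty$, then (3.15) shows that $S_n\equiv\tau$ satisfies (1.7), and Statement 3.1 gives the limit $0$.

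Let $Th^2\to0$. Put $B:=W\cap(s+\tau\mathbf Z+[-h,h])$, and define $L_n'$ as $L_n$, with the integral restricted to $W\setminus B$. Then $\|L_n-L_n'\|_2\le CT^{-2}\sqrt N$, which is both $o(b)$ and $o(T^{-3/2})$. The projection $S'$ of $\tau+L_n'$ onto $\Theta$ thus satisfies (1.7) and (1.8). By Statement 3.1, $\|\xi(\tau_n^*)-\xi(S')\|_2\to0$.

The variable $S'$ depends only on $X|_{W\setminus B}$, while $\xi(\tau)$ is centred and depends only on $X|_B$. Conditioning on $X|_{W\setminus B}$ gives

$$\mathbf E\,\xi(S')\xi(\tau)=\mathbf E\gamma(S'),\qquad \gamma(t):=N\int g_tg_\tau\lambda .$$

Let $t\in\Theta$ and $u=T|t-\tau|$. The $k$th term of $g_t$ can overlap only the $k$th term of $g_\tau$, and only if $|k|\le2N/u$. Hence $|\gamma(t)|\le C\min\{1,\,h/u+1/T\}$.

Since $T^{3/2}(S'-\tau)\to_d\mathcal N(0,v)$ and $h\sqrt T\to0$, bounded convergence gives $\mathbf E\gamma(S')\to0$. Both $\mathbf E\xi(S')^2$ and $\mathbf E\xi(\tau)^2$ tend to $\sigma^2$, so the limit is $2\sigma^2$. □

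**Proof of Proposition 2.3.** (a) For $d=o(h)$, the average of $\operatorname{sgn}(x)|x|^{1/2}$ over $[d-h,d+h]$ is $h^{-1/2}d\{1+o(1)\}$. Apply this with $d=k(t-\tau)$ and sum over $0\le k\le T/\tau$. For $T|t-\tau|=o(h)$ we obtain

$$\sqrt N\{m(t)-m(\tau)\}=\frac{T^{3/2}(t-\tau)}{2\tau}\{1+o(1)\}+o(1).$$

Now $T|\tau_n^*-\tau|=o_P(h)$. By (3.9) with $\beta=1/2$, the left-hand side has modulus at most $C+CT^{3/2}|t-\tau|$ on $\Theta$, which gives uniformly integrable squares at $t=\tau_n^*$. Using also Statement 3.1 with $S_n\equiv\tau$, we find

$$\Big\|\sqrt N\{F(\tau_n^*)-m(\tau)\}-\xi(\tau)-\frac{T^{3/2}L_n}{2\tau}\Big\|_2\to0 .$$

The covariance of $\xi(\tau)$ and $T^{3/2}L_n$ is $h^{1/2}\int g_\tau\psi_n\lambda\to0$. This proves (a).

(b) We have $|\hat\tau_n-\tau_n^*|\le ab$. This gives (1.6), and (1.7) with $O$, for $S_n=\tau+L_n$. Since $Th^3\to0$, condition (A) holds with $\beta=1$. By (3.9),

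$$\big\|\sqrt N\{F(\hat\tau_n)-m(\tau)\}-\max\{\xi(\tau_n^*),\xi(\tau_n^*+ab)\}\big\|_2\to0 .$$

Uniformly in $t\in\Theta$,

$$N\int g_tg_{t+ab}\lambda=\frac{\tau^2\lambda(s)}{4N}\sum_{0\le k\le T/\tau}(2h-kab)+o(1)\to\sigma^2\varrho,\qquad \varrho:=1-\frac a{4\tau}.$$

The support and size bounds used in Lemma 3.2 and Statements 3.1 and 3.2 also hold for $z_1g_t+z_2g_{t+ab}$, for any fixed real $z_1,z_2$. Their proofs therefore apply to this function, with limiting variance $\sigma^2(z_1^2+2\varrho z_1z_2+z_2^2)$.

Thus $(\xi(\tau_n^*),\xi(\tau_n^*+ab))$ converges in distribution, with uniformly integrable squares, to a centred normal pair with variances $\sigma^2$ and correlation $\varrho$. The maximum of this pair has second moment $\sigma^2$ and mean $\sigma\sqrt{(1-\varrho)/\pi}$. This proves (b).

(c) For a constant $\Lambda>0$, put

$$\hat\tau_n=S_n:=\tau+ab\min\big\{1,\ \Lambda\,(\xi(\tau+ab)-\xi(\tau))_+\big\}.$$

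By (3.6), $\epsilon_n=O(b/\sqrt N)=O(h^{1/2}T^{-3/2})$. Conditions (1.6) and (1.7) hold trivially, and (A) holds with $\beta=1$, so (3.10) applies.

The variable $\xi(\hat\tau_n)$ equals $\max\{\xi(\tau),\xi(\tau+ab)\}$ unless $0<\xi(\tau+ab)-\xi(\tau)<1/\Lambda$. This event has limiting probability $O(1/\Lambda)$. On it, the difference is at most $\operatorname{osc}([\tau,\tau+ab])$, which is bounded in $L^8$ by Lemma 3.2. For large fixed $\Lambda$, $\limsup N\,\mathbf{Var}F(\hat\tau_n)$ is therefore as close as we wish to $\sigma^2\{1-a/(4\pi\tau)\}<\sigma^2$. □
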